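# Additive, Lipschitz-monotone robust expectations: the premium of small positions and a characterization of Wasserstein penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust risk measures and prices depend on how alternative models are penalized, and the two customary penalties, relative entropy and the Wasserstein distance, produce very different uncertainty premia. We ask what else is possible. Consider any rule that attaches a convex expectation, continuous from above, to every sub-Gaussian baseline distribution on a Euclidean space. Assume that it satisfies the data processing inequality for 1-Lipschitz maps and is additive over independent blocks of risk factors. We prove that, for baselines with a smooth positive density, the premium of a small Lipschitz position has a second order expansion. Its coefficient is given by an operator monotone function of the weighted Laplacian of the baseline. This function depends only on the rule, and every nonnegative operator monotone function occurs. For smooth compactly supported positions, the coefficient is continuous in the baseline precisely when it is a combination of variance and Dirichlet energy, as for robust optimized certainty equivalents. Finally, we characterize the quadratic Wasserstein penalty exactly. It defines the only such rules whose penalty is additive on product models and whose premium for a linear position in a normal risk factor does not depend on the variance, zero included.

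**MSC 2020:** 91G70, 49Q22, 47A63, 91B05.

**Keywords:** Model uncertainty; Wasserstein distance; relative entropy; optimized certainty equivalent; sensitivity; operator monotone function.

## 1 Introduction

This article concerns the choice of the penalty in robust risk assessment and pricing. Consider an agent whose loss $f$ is a function of $d$ risk factors with estimated distribution $\mu$. Not trusting the estimate, she replaces $\int f\,d\mu$ by

$$\mathcal R_\mu(f)=\sup_\nu\Big(\int f\,d\nu-\alpha_\mu(\nu)\Big),\tag{1}$$

where $\alpha_\mu(\nu)$ measures how implausible the model $\nu$ is. The excess over $\int f\,d\mu$ is her uncertainty premium.

Two penalties dominate the literature. The relative entropy $H(\nu|\mu)/a$ leads to $\frac1a\log\int e^{af}d\mu$, an optimized certainty equivalent (OCE) in the sense of Ben-Tal and Teboulle [4]. The Wasserstein penalty $W_2^2(\mu,\nu)/(2b)$ leads to

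$$\mathcal T^b_\mu(f)=\int f^{[b]}\,d\mu,\qquad f^{[b]}(x):=\sup_y\Big(f(y)-\frac{|x-y|^2}{2b}\Big).\tag{2}$$

This is the quadratic case of the duality of Bartl, Drapeau and Tangpi [3]; see also [6, 14, 22]. For a small position $\varepsilon f$, the two premia are to leading order $\varepsilon^2/2$ times

$$a\operatorname{Var}_\mu(f)\qquad\text{and}\qquad b\,\mathcal E_\mu(f),\quad\text{where }\ \mathcal E_\mu(f):=\int|\nabla f|^2d\mu .$$

The authors of [3] ask how far a robust risk lies from its classical counterpart, and they observe that many other distances could take the place of the transport cost. Our goal is to answer their question without selecting a distance. We keep only two properties that the entropic and the Wasserstein penalty share:

$$\mathcal R_\mu(f\circ T)\le \mathcal R_{T_\#\mu}(f)\quad\text{for every 1-Lipschitz map }T,\tag{LIP}$$

$$\mathcal R_{\mu\otimes\mu'}(f\oplus g)=\mathcal R_\mu(f)+\mathcal R_{\mu'}(g),\tag{ADD}$$

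where $(f\oplus g)(x,y)=f(x)+g(y)$. The first says that a stress of the risk factors induces an at least equally plausible stress of any aggregate that does not amplify distances. The second says that books written on independent risk factors can be assessed separately.

Our first main result, Theorem 2.3, applies to every family of convex expectations, continuous from above and indexed by all sub-Gaussian baselines, that has these two properties. It provides a finite measure $m$ on $[0,1]$ such that

$$\mathcal R_\mu(\varepsilon f)=\varepsilon\int f\,d\mu+\frac{\varepsilon^2}{2}\int_{[0,1]}\inf_g\Big(\frac{\operatorname{Var}_\mu(f-g)}{t}+\frac{\mathcal E_\mu(g)}{1-t}\Big)m(dt)+o(\varepsilon^2)\tag{3}$$

in every dimension, for every baseline with a smooth positive density and every Lipschitz $f$. At $t=0$ and $t=1$ the integrand is $\mathcal E_\mu(f)$ and $\operatorname{Var}_\mu(f)$, respectively. Thus, to leading order, the agent can only split the position into a part charged by entropy and a part charged by transport, and average over the relative price of the two. Every $m$ occurs, and $m$ can be read off from linear positions in a single normal risk factor.

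If the coefficient in (3) is to be stable under perturbations of the baseline, then $m$ must be concentrated on $\{0,1\}$, see Corollary 2.7. What remains is $a\operatorname{Var}_\mu+b\,\mathcal E_\mu$, the form taken by the premium of the robust OCE of [3].

Our second main result holds for all sub-Gaussian baselines and Lipschitz positions of any size. In the examples of [3], the robust average value-at-risk exceeds the classical one by a margin that does not depend on the baseline. Corollary 3.2 shows that a constant margin is characteristic of optimal transport. Suppose in addition that the penalty is additive on product models, and that the premium of the position $f(x)=x$ under $N(0,s)$ is the same for all $s\ge0$. Then $\mathcal R$ is given by (2).

Expansions for a prescribed penalty were obtained by Lam [19] for relative entropy and by Bartl, Drapeau, Obłój and Wiesel [2] for Wasserstein distances. Particular combinations of transport and divergences are studied in [5, 20], and weak transport penalties in [18]. On the axiomatic side, Strzalecki [25] characterizes the entropic penalty, and Mu, Pomatto, Strack and Tamuz [23] classify monotone additive functionals that depend only on the law of the loss. Neither setting involves a distance between risk factors. Other axioms for risk under model uncertainty are developed in [12], and other links between risk measures and transport in [7, 13].

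The closest relatives of (3) come from information geometry. Čencov [8] characterized the Fisher metric through its behaviour under Markov maps, and Petz [24] showed that its quantum analogues are indexed by operator monotone functions. Theorem 2.3 is a result of this type for maps that respect distances, and it covers both Fisher and Wasserstein geometry. We are not aware of an earlier one.

Several ideas are borrowed. Dowty [11] uses the central limit theorem to prove a version of Čencov's theorem. The passage from a matrix Jensen inequality to operator monotonicity goes back to Hansen and Pedersen [16], and the quadratic forms in (3) are those of Donoghue's interpolation theory [10]. Recovering $W_2$ from distances to typical sets in product spaces follows Gozlan [15]. The main new tool is Lemma 4.4. It constructs an exactly measure preserving near-isometry of a large product space which exchanges a normalized sum with a Gaussian coordinate. Because of this exactness, no continuity in the baseline has to be assumed.

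Section 2 presents the expansion and its consequences, and Section 3 the characterization of the Wasserstein penalty. The proofs are collected in Section 4. The appendix states three classical theorems that we use.

## 2 Main results for small positions

We first fix the terminology. A *baseline* is a Borel probability $\mu$ on some Euclidean space $\mathbb R^d$ with $\int e^{\kappa|x|^2}d\mu<\infty$ for some $\kappa>0$. Products and Lipschitz images of baselines are baselines. A baseline is *regular* if it has a strictly positive $C^\infty$ density.

A *convex expectation* is a monotone convex map $\mathcal R\colon\operatorname{Lip}(\mathbb R^d)\to\mathbb R$ such that $\mathcal R(0)=0$, $\mathcal R(f+r)=\mathcal R(f)+r$ for constants $r$, and $\mathcal R(f_n)\downarrow0$ whenever $f_n\downarrow0$ pointwise. By Theorem A.1 it has the form (1), with the penalty

$$\alpha(\nu):=\sup_{f\in\operatorname{Lip}(\mathbb R^d)}\Big(\int f\,d\nu-\mathcal R(f)\Big).\tag{4}$$

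Alternative models $\nu$ always have a finite first moment.

**Definition 2.1.** A *rule* assigns a convex expectation $\mathcal R_\mu$ to every baseline $\mu$, in every dimension, such that (ADD) holds and (LIP) holds for all 1-Lipschitz maps between Euclidean spaces. Its *profile* is

$$h(s):=2\,\mathcal R_{N(0,s)}(\mathrm{id}),\qquad s\ge0,$$

where $N(0,0)=\delta_0$.

In terms of (4), condition (LIP) is the data processing inequality $\alpha_{T_\#\mu}(T_\#\nu)\le\alpha_\mu(\nu)$.

**Example 2.2.** The following are rules.

* For $t\in[0,1]$, let $\mathcal R^t$ be given by (1) with the penalty $tH(\nu|\mu)+\frac{1-t}{2}W_2^2(\mu,\nu)$, where $0\cdot\infty=0$. Its profile is $s/(t+(1-t)s)$ for $s>0$.
* For $a,b\ge0$, take the entropic OCE of the transformed position, $\frac1a\log\int\exp(af^{[b]})\,d\mu$. Here $f^{[0]}=f$, and for $a=0$ the expression means $\mathcal T^b_\mu(f)$. Its profile is $as+b$.

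For a regular baseline $\mu$ and a Lipschitz function $f$, put $Q^0_\mu(f):=\mathcal E_\mu(f)$, $Q^1_\mu(f):=\operatorname{Var}_\mu(f)$ and

$$Q^t_\mu(f):=\inf_{g\in\operatorname{Lip}(\mathbb R^d)}\Big(\frac{\operatorname{Var}_\mu(f-g)}{t}+\frac{\mathcal E_\mu(g)}{1-t}\Big),\qquad 0<t<1 .$$

If $p$ is the density of $\mu$, let $A_\mu$ be the closure in $L^2(\mu)$ of $-\Delta-\nabla\log p\cdot\nabla$ on $C_c^\infty$. This *weighted Laplacian* is nonnegative and self-adjoint, see Theorem A.3.

**Theorem 2.3.** *For every rule $\mathcal R$ there is a unique finite measure $m$ on $[0,1]$ such that, for all regular baselines $\mu$ and all Lipschitz functions $f$,*

$$Q_\mu(f):=\lim_{\varepsilon\downarrow0}\frac{2}{\varepsilon^2}\Big(\mathcal R_\mu(\varepsilon f)-\varepsilon\int f\,d\mu\Big)=\int_{[0,1]}Q^t_\mu(f)\,m(dt).\tag{5}$$

*The measure is determined by the profile through*

$$h(s)=\int_{[0,1]}\frac{s}{t+(1-t)s}\,m(dt),\qquad s>0.\tag{6}$$

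*Equivalently,*

$$Q_\mu(f)=\big\|\psi(A_\mu)^{1/2}f\big\|^2_{L^2(\mu)},\qquad \psi(\lambda):=\lambda h(1/\lambda)\ \text{ for }\lambda>0,\quad\psi(0):=0.\tag{7}$$

*Conversely, every finite measure on $[0,1]$ arises from a rule.*

By Theorem A.2, the functions $\psi$ obtained in this way are exactly the nonnegative operator monotone functions on $(0,\infty)$. For instance, $\psi(\lambda)=\lambda^\theta$ is possible if and only if $0\le\theta\le1$. The endpoints are the entropic and the Wasserstein premium, and the values in between give fractional Sobolev seminorms.

**Remark 2.4.** The existence of the limit in (5) and its being a quadratic form are part of the conclusion. The theorem classifies the leading order of the premium, and different rules may share the same $m$.

Some condition on the baseline is needed. Restricting the penalty $W_2^2/2$ to $\nu\ll\mu$ gives a rule with $m=\delta_0$, like $\mathcal T^1$. Unlike $\mathcal T^1$, it charges no premium at a Dirac baseline.

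### 2.1 Ambiguity sets and option prices

The expansion passes from penalties to their sublevel sets. The entropic and the quadratic Wasserstein case of the next formula are known from [19] and [2].

**Corollary 2.5.** *Let $\mathcal R$ be a rule with penalties (4), let $\mu$ be a regular baseline, and let $f$ be Lipschitz. Then, as $\delta\downarrow0$,*

$$\sup_{\{\nu:\ \alpha_\mu(\nu)\le\delta\}}\int f\,d\nu=\int f\,d\mu+\sqrt{2\delta\,Q_\mu(f)}+o(\sqrt\delta).$$

**Example 2.6 (Call option).** For $f(x)=x^+$ and $\mu=N(0,s)$ with $s>0$, every rule satisfies

$$Q_\mu(f)=\frac{h(s)}4+\frac1{2\pi}\sum_{j\ge0}\binom{2j}{j}\frac{1}{4^j(2j+1)}\,h\Big(\frac{s}{2j+2}\Big).$$

The coefficient for an at-the-money call is thus a fixed combination of the coefficients for a forward at the same and at lower variances.

### 2.2 Stability and robust optimized certainty equivalents

Baselines are estimated, so it is natural to ask that the premium react continuously to estimation errors. This leaves two parameters.

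**Corollary 2.7.** *For a rule $\mathcal R$ the following are equivalent.*

1. *$Q_{\mu_j}(f)\to Q_\mu(f)$ whenever $f\in C_c^\infty$ and $\mu_j,\mu$ are regular baselines with $W_2(\mu_j,\mu)\to0$.*
2. *There are $a,b\ge0$ such that $Q_\mu=a\operatorname{Var}_\mu+b\,\mathcal E_\mu$ for all regular baselines $\mu$.*

**Example 2.8 (Robust OCE).** Let $l\in C^2(\mathbb R)$ be convex and increasing, with $l'$ and $l''$ bounded, $l(0)=0$, $l'(0)=1$ and $l''(0)=a>0$. Let $b>0$, let $\mu$ be a baseline, and let $f\in C_c^\infty$. The robust OCE of [3] associated with $\mathcal T^b_\mu$ satisfies

$$\inf_{r\in\mathbb R}\Big(r+\mathcal T^b_\mu\big(l(\varepsilon f-r)\big)\Big)=\varepsilon\int f\,d\mu+\frac{\varepsilon^2}2\big(a\operatorname{Var}_\mu(f)+b\,\mathcal E_\mu(f)\big)+o(\varepsilon^2).$$

## 3 Results for general baselines and positions

We now allow positions of any size and arbitrary baselines, including empirical measures. We assume in addition that independent stresses of independent blocks are penalized separately. That is, the penalties (4) satisfy

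$$\alpha_{\mu\otimes\mu'}(\nu\otimes\nu')=\alpha_\mu(\nu)+\alpha_{\mu'}(\nu').\tag{PRO}$$

The inequality "$\ge$" already follows from (ADD). The profile is increasing by Lemma 4.1, and we write $h(\infty)$ for its limit.

**Theorem 3.1.** *Let $\mathcal R$ be a rule satisfying (PRO). For every baseline $\mu$ and every Lipschitz function $f$,*

$$\mathcal T^{h(0)}_\mu(f)\le\mathcal R_\mu(f)\le\mathcal T^{h(\infty)}_\mu(f),$$

*where the upper bound is void if $h(\infty)=\infty$.*

**Corollary 3.2.** *Let $b\ge0$. A rule equals $\mathcal T^b$ if and only if it satisfies (PRO) and $\mathcal R_{N(0,s)}(\mathrm{id})=b/2$ for all $s\ge0$.*

**Remark 3.3.** Condition (PRO) cannot be dropped. The rule $\frac12(\mathcal T^0+\mathcal T^2)$ has the same profile as $\mathcal T^1$. At the baseline $\delta_0$ it values $(x-\frac12)^+$ at $\frac14$, whereas $\mathcal T^1$ values it at $0$.

## 4 Proofs

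Throughout, $\mathcal R$ is a rule and $\mu^n$ is the $n$-fold product of $\mu$. Condition (LIP) is an equality for bijective isometries. By (ADD), adjoining independent risk factors on which a position does not depend leaves its value unchanged. If $F\le G+e$ and $\theta\in(0,1)$, monotonicity and convexity give

$$\mathcal R_\mu(\theta F)\le\theta\,\mathcal R_\mu(G)+(1-\theta)\,\mathcal R_\mu\Big(\frac{\theta}{1-\theta}\,e\Big).\tag{8}$$

### 4.1 Proofs for Section 2

*Proof of Example 2.2.* Let $f$ be Lipschitz and $b>0$. The supremum defining $f^{[b]}(x)$ is attained within distance $2b\operatorname{Lip}(f)$ of $x$, and $f^{[b]}$ is Lipschitz. Formula (2) follows by integrating against couplings for one inequality and selecting a measurable maximizer for the other.

One has $(f\circ T)^{[b]}\le f^{[b]}\circ T$ for 1-Lipschitz $T$, and $(f\oplus g)^{[b]}=f^{[b]}\oplus g^{[b]}$. By Dini's theorem, $f_n\downarrow0$ implies $f_n^{[b]}\downarrow0$. Together with dominated convergence and $\mathrm{id}^{[b]}=\mathrm{id}+b/2$, this proves the second item.

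Both $H$ and $W_2^2$ decrease under 1-Lipschitz maps. Relative to a product baseline, both dominate the sum of their values at the marginals, with equality for product models. Hence $\mathcal R^t$ satisfies (LIP) and (ADD). Finiteness and continuity from above follow from

$$\int f\,d\mu\le\mathcal R^t_\mu(f)\le\max\Big\{\mathcal T^2_\mu(f),\ \tfrac12\log\int e^{2f}d\mu\Big\}.\tag{9}$$

If $\mu=N(0,s)$ with $s>0$ and $\nu$ has mean $y$, then $H\ge y^2/(2s)$ and $W_2^2\ge y^2$, with equality for $\nu=N(y,s)$. Maximizing over $y$ gives the profile. ∎

The proof of Theorem 2.3 rests on four lemmas. The first treats linear positions under normal baselines.

**Lemma 4.1.** *For every covariance matrix $\Sigma$ and every vector $c$,*

$$\mathcal R_{N(0,\Sigma)}(x\mapsto c\cdot x)=\tfrac12\,c^\top h(\Sigma)\,c .$$

*The profile is nonnegative and increasing on $[0,\infty)$, and (6) holds for a unique finite measure $m$.*

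*Proof.* The function $r(c):=\mathcal R_{N(0,s)}(c\,\mathrm{id})$ is convex and even, and it vanishes at $0$. Hence it is continuous and nonnegative. Rotation invariance of $N(0,s)^2$ and (ADD) give $r(c)+r(c')=r(\sqrt{c^2+c'^2})$, so $r(c)=c^2h(s)/2$. The formula follows by diagonalizing $\Sigma$.

Let $\Sigma_1,\Sigma_2$ be covariance matrices of the same size and $\theta\in(0,1)$. Apply (LIP) to $(x_1,x_2)\mapsto\sqrt\theta\,x_1+\sqrt{1-\theta}\,x_2$ under $N(0,\Sigma_1)\otimes N(0,\Sigma_2)$. This gives

$$\theta h(\Sigma_1)+(1-\theta)h(\Sigma_2)\le h\big(\theta\Sigma_1+(1-\theta)\Sigma_2\big).$$

If $\Sigma_1\le\Sigma$, take $\Sigma_2=(\Sigma-\theta\Sigma_1)/(1-\theta)$. Since $h\ge0$, we get $\theta h(\Sigma_1)\le h(\Sigma)$, and $\theta\uparrow1$ yields $h(\Sigma_1)\le h(\Sigma)$.

The same inequality holds for Hermitian matrices, since $X+iY\mapsto\left(\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right)$ respects order and functional calculus. Now apply Theorem A.2. ∎

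The next lemma controls error terms uniformly in the dimension. Call a function $G$ *$C$-tame* under $\mu$ if it is $C$-Lipschitz and $\mu(G>r)\le Ce^{-r^2/C}$ for all $r\ge0$.

**Lemma 4.2.** *For every $C\ge1$ there is a convex expectation $\mathcal R^*_C$ on $\operatorname{Lip}(\mathbb R)$ such that $\mathcal R_\mu(\varphi\circ G)\le\mathcal R^*_C(\varphi)$ whenever $\mu$ is a baseline, $G$ is $C$-tame under $\mu$, and $\varphi$ is increasing and Lipschitz.*

*Proof.* Put $k(r):=Ce^{-(r-1)^2/C}$ and fix $r_0\ge1$ with $k(r_0)\le\frac12$. Define a distribution function by

$$F^*(r):=1_{\{r\ge r_0\}}\exp\Big(-2\int_r^\infty k(q)\,dq\Big).$$

It belongs to a baseline and depends only on $C$.

Adjoin an independent uniform variable $\xi$ on $[0,1]$, and let $F$ be the distribution function of $G+\xi$. On $[r_0,\infty)$ we have $F\ge\frac12$ and $F'\le k$ almost everywhere, so $(\log F)'\le(\log F^*)'$. Therefore $F^*/F$, extended by $0$ below $r_0$, is a distribution function. It dominates $F^*$ and hence belongs to a baseline. Adjoin an independent variable $\xi'$ with this law.

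The function $T:=\max(G+\xi,\xi')$ is $(C+1)$-Lipschitz, dominates $G$, and has distribution function $F^*$. Let $\nu^*$ be the law of $T/(C+1)$. Monotonicity and (LIP) give

$$\mathcal R_\mu(\varphi\circ G)\le\mathcal R_{\nu^*}\big(\varphi((C+1)\,\cdot)\big)=:\mathcal R^*_C(\varphi).\qquad∎$$

Fix a baseline $\mu$. For Lipschitz $g$ define

$$S_ng(x):=\frac1{\sqrt n}\sum_{i=1}^n\Big(g(x_i)-\int g\,d\mu\Big),\qquad x\in(\mathbb R^d)^n,$$

componentwise if $g$ is vector valued. Since $g$ is sub-Gaussian under $\mu$, Hoeffding's inequality shows that $|S_ng|$, and $S_ng$ in the scalar case, are $C$-tame under $\mu^n$ with $C$ independent of $n$. For scalar $g$ set

$$\overline Q(g):=2\limsup_n\mathcal R_{\mu^n}(S_ng),\qquad \underline Q(g):=2\liminf_n\mathcal R_{\mu^n}(S_ng).$$

**Lemma 4.3.** *One has $\mathcal R_\mu(g)\ge\int g\,d\mu$. The numbers $\overline Q(g)$ and $\underline Q(g)$ are finite and equal the upper and lower limit of the quotient in (5). Moreover,*

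$$\overline Q(f+g)^{1/2}\le\overline Q(f)^{1/2}+\overline Q(g)^{1/2},\qquad \underline Q(f+g)^{1/2}\le\underline Q(f)^{1/2}+\overline Q(g)^{1/2}.\tag{10}$$

*If $\mu$ is regular, then $\overline Q(g)\le C_0\big(\operatorname{Var}_\mu(g)+\mathcal E_\mu(g)\big)$, where $C_0$ depends only on the rule.*

*Proof.* *Step 1: Elementary properties.* Let $g$ be centered. By (ADD) and Lemma 4.2,

$$n\,\mathcal R_\mu(\pm g/\sqrt n)=\mathcal R_{\mu^n}(\pm S_ng)\le\mathcal R^*_C(\mathrm{id}).$$

Convexity gives $\mathcal R_\mu(g)\ge-\sqrt n\,\mathcal R_\mu(-g/\sqrt n)$, and $n\to\infty$ shows $\mathcal R_\mu(g)\ge0$. Thus $\varepsilon\mapsto\mathcal R_\mu(\varepsilon g)$ is increasing on $[0,\infty)$, and the upper and lower limits in (5) can be computed along $\varepsilon=n^{-1/2}$.

In particular, $\overline Q$ and $\underline Q$ are positively homogeneous of degree two. By convexity, $\overline Q(f+g)\le\overline Q(f)/\theta+\overline Q(g)/(1-\theta)$, and likewise with $\underline Q$ in the first two places. Optimizing over $\theta$ gives (10).

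*Step 2: The bound.* By homogeneity, it suffices to bound $\overline Q(g)$ when $\operatorname{Var}_\mu(g)+\mathcal E_\mu(g)<1$. Put

$$\ell(x):=\sup_{0<|y-x|\le\delta}\frac{|g(y)-g(x)|}{|y-x|}.$$

By Rademacher's theorem we can fix $\delta>0$ with $\int\ell^2d\mu<1$. Then $E_n:=\{x:\sum_i\ell(x_i)^2\le n\}$ has probability tending to one.

Write $S=S_ng$. Since $g(y)-g(x)\le\ell(x)|y-x|+\operatorname{Lip}(g)|y-x|^2/\delta$, the Cauchy–Schwarz inequality gives

$$S(y)-S(x)\le|y-x|+\frac{\operatorname{Lip}(g)}{\delta\sqrt n}\,|y-x|^2\qquad\text{for }x\in E_n\text{ and all }y.$$

Fix $R\ge1$ and let $G(x):=\sup_y\big((S(y)^+\wedge R)-|x-y|\big)$. This function is 1-Lipschitz, takes values in $[0,R]$, and satisfies $S\le G+(S-R)^+$. Only points with $|y-x|\le R$ matter in the supremum, so $G\le S^++1$ on $E_n$ for large $n$.

By the central limit theorem, $\mu^n(G>r)\le e^{-(r-1)^2/2}+o(1)$ uniformly in $r\in[1,R]$. Hence $G$ is $4$-tame for large $n$. Convexity and Lemma 4.2 yield

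$$\overline Q(g)\le\mathcal R^*_4(2\,\mathrm{id})+\mathcal R^*_C\big(2(\,\cdot-R)^+\big),$$

with $C$ independent of $R$. The last term vanishes as $R\to\infty$. ∎

We come to the central lemma. Its hypotheses say that the $v_j$ are approximate eigenfunctions of $A_\mu$.

**Lemma 4.4.** *Let $\mu$ be regular, $\eta>0$, $\lambda_1,\dots,\lambda_k>0$ and $u_1,\dots,u_k\in C_c^\infty$. Put $v_j:=A_\mu u_j/\lambda_j$, and assume*

$$\int v_iv_j\,d\mu=\frac{\delta_{ij}}{\lambda_j},\qquad \mathcal E_\mu\big(c\cdot(v-u)\big)<\eta^2|c|^2\quad\text{for all }c\in\mathbb R^k\setminus\{0\}.$$

*Then, for every $c\in\mathbb R^k$ and $K:=\sum_jc_j^2\,h(1/\lambda_j)$,*

$$e^{-\pi\eta}K\le\underline Q(c\cdot v)\le\overline Q(c\cdot v)\le e^{\pi\eta}K.$$

*Proof.* Let $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. We work on $\mathbb R^k\times(\mathbb R^d)^n$ with coordinates $(z,x)$ and baseline $P:=N(0,\Lambda^{-1})\otimes\mu^n$. Put

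$$U:=S_nu,\qquad V:=S_nv,\qquad Y:=(z,V).$$

The construction has two parameters, $R\ge1$ and $\tau\in(0,1]$. Constants $C$ may depend on $\mu,u,\Lambda,\eta,c$, but not on $n,R,\tau$. The symbol $o(1)$ refers to $n\to\infty$ with $R,\tau$ fixed, uniformly in $(z,x)$. The norm $\|\cdot\|$ is the operator norm.

*Step 1: A cutoff.* Consider the $C_c^\infty$ map

$$\Gamma:=\big(Dv\,Du^\top,\ (Dv-Du)(Dv-Du)^\top\big),$$

whose values are pairs of $k\times k$ matrices. Integration by parts gives $\int v\,d\mu=0$ and $\int\nabla v_i\cdot\nabla u_j\,d\mu=\lambda_j\int v_iv_j\,d\mu=\delta_{ij}$. Hence $\bar\Gamma:=\int\Gamma\,d\mu=(I,M)$ with $\|M\|<\eta^2$. Moreover,

$$\Gamma_n:=\big(DV\,DU^\top,\ (DV-DU)(DV-DU)^\top\big)=\bar\Gamma+n^{-1/2}S_n\Gamma .$$

The first derivatives of $U$, $V$ and $S_n\Gamma$ are bounded in norm by $C$. Their second derivatives are block diagonal and bounded by $Cn^{-1/2}$.

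Choose smooth, compactly supported functions $\chi_1,\chi_2$ with values in $[0,1]$ as follows.

* The function $\chi_1$ on $\mathbb R^{2k}$ equals one on $\{|y|\le3R\}$ and satisfies $(1+|y|)|\nabla\chi_1|+\|\nabla^2\chi_1\|\le\tau$. A fixed cutoff function evaluated at $N^{-1}\log(1+|y|^2)$, with $N$ large, will do.
* The function $\chi_2$ does not depend on $R,\tau$. It equals one near $\bar\Gamma$ and is supported on pairs whose second matrix has norm less than $\eta^2$.

By the chain rule, $\chi:=\chi_1(Y)\chi_2(\Gamma_n)$ satisfies

$$(1+|Y|)|\nabla\chi|+\|\nabla^2\chi\|\le C\tau+o(1).\tag{11}$$

Also, $\|DV-DU\|\le\eta$ wherever $\chi\neq0$.

*Step 2: A measure preserving near-isometry.* Let $\operatorname{div}_x$ be the divergence in $x$ relative to $\mu^n$, and let $\operatorname{div}_j:=\partial_{z_j}-\lambda_jz_j$. These operators commute. With $F_j:=\lambda_j^{-1}\chi\nabla U_j$, define the vector field

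$$B:=\Big((-\operatorname{div}_xF_j)_{j\le k},\ \sum_j\operatorname{div}_jF_j\Big).$$

Its divergence relative to $P$ is $\sum_j(\operatorname{div}_x\operatorname{div}_j-\operatorname{div}_j\operatorname{div}_x)F_j=0$. Since $\operatorname{div}_x\nabla U_j=-\lambda_jV_j$,

$$B=\chi\,\big(V,\,-DU^\top z\big)+\big(-\Lambda^{-1}DU\,\nabla_x\chi,\ DU^\top\Lambda^{-1}\nabla_z\chi\big).$$

For large $n$ we thus have $|B|\le C(1+|Y|)$. As $B$ vanishes unless $Y\in\operatorname{supp}\chi_1$, it is also bounded uniformly in $n$. Differentiating and using (11),

$$\left\|DB-\chi\begin{pmatrix}0&DV\\-DU^\top&0\end{pmatrix}\right\|\le C\tau+o(1).$$

Where $\chi\ne0$, the symmetric part of the block matrix has norm $\frac12\|DV-DU\|\le\eta/2$. Fix $\tau$ with $C\tau\le\eta/4$. For large $n$, the symmetric part of $DB$ then has norm at most $\eta$ everywhere.

Consequently the flow $\Phi_t$ of $B$ exists for all times and is $e^{\eta|t|}$-Lipschitz. By Liouville's theorem it preserves $P$.

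*Step 3: The flow exchanges $z$ and $V$.* Put $\varrho:=|Y|+|S_n\Gamma|$, which is $C$-tame under $P$. Consider a trajectory starting in $\{\varrho\le2R\}$, for $|t|\le\pi/2$.

Since $B$ is bounded uniformly in $n$, so is $S_n\Gamma$ along the trajectory. Hence $\Gamma_n=\bar\Gamma+o(1)$ along it, and $\chi_2(\Gamma_n)=1$ near it for large $n$. As long as $|Y|<3R$, therefore,

$$\dot z=V,\qquad \dot V=-DV\,DU^\top z=-z+o(1).$$

So $Y$ stays within $o(1)$ of the rotation $(z\cos t+V\sin t,\ V\cos t-z\sin t)$ of its initial value. In particular $|Y|$ does not reach $3R$.

For arbitrary starting points, Gronwall's lemma gives $|Y\circ\Phi_t|\le C(1+|Y|)$. Moreover $1+\varrho\le3(\varrho-R)$ on $\{\varrho>2R\}$. Altogether there are numbers $\varepsilon_n\to0$ such that, everywhere,

$$c\cdot V\le c\cdot z\circ\Phi_{\pi/2}+e,\qquad c\cdot z\le c\cdot V\circ\Phi_{-\pi/2}+e,\qquad e:=\varepsilon_n+C(\varrho-R)^+.\tag{12}$$

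By Lemma 4.2, for every $N>0$,

$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathcal R_P(Ne)=0.\tag{13}$$

*Step 4: Comparison.* Let $\sigma:=\exp(\pi\eta/2)$. The map $\sigma^{-1}z\circ\Phi_{\pi/2}$ is 1-Lipschitz and has law $N(0,\sigma^{-2}\Lambda^{-1})$. By (LIP), Lemma 4.1 and monotonicity of $h$,

$$\mathcal R_P(c\cdot z\circ\Phi_{\pi/2})\le\frac{\sigma^2}2\sum_jc_j^2\,h\Big(\frac1{\sigma^2\lambda_j}\Big)\le\frac{\sigma^2K}2.$$

Now (8), (12) and (13) give $\theta^2\,\overline Q(c\cdot v)\le\theta\sigma^2K$. Letting $\theta\uparrow1$ proves the upper bound.

For the lower bound, let $P'$ be the image of $P$ under dilation by $\sigma$. The map $\Phi_{-\pi/2}(\cdot/\sigma)$ is 1-Lipschitz and sends $P'$ to $P$. Evaluate the second inequality of (12) at $\cdot/\sigma$, and apply (8) and (LIP):

$$\frac{\theta^2K}{2\sigma^2}\le\mathcal R_{P'}\Big(\frac{\theta\,c\cdot z}{\sigma}\Big)\le\theta\,\mathcal R_P(c\cdot V)+(1-\theta)\,\mathcal R_{P'}\Big(\frac\theta{1-\theta}\,e(\cdot/\sigma)\Big).$$

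The function $\varrho(\cdot/\sigma)$ is $C$-tame under $P'$, so the last term is negligible as in (13). Let $n\to\infty$, then $R\to\infty$, then $\theta\uparrow1$. ∎

*Proof of Theorem 2.3.* Let $m$ be the measure from Lemma 4.1, so that

$$\psi(\lambda)=\int_{[0,1]}\frac{\lambda}{t\lambda+1-t}\,m(dt),\qquad\lambda>0.$$

Thus $\psi$ is increasing, $\psi(\lambda)/\lambda$ is decreasing, and $\psi(\lambda)\le\psi(1)(1+\lambda)$.

Write $A=A_\mu$. Its form domain is the closure of $C_c^\infty$ for the norm $\|g\|_1^2:=\|g\|^2+\mathcal E_\mu(g)$, where $\|\cdot\|$ is now the norm of $L^2(\mu)$. This domain contains all Lipschitz functions, by truncation and mollification. The kernel of $A$ consists of the constants. We may assume that $f$ is centered and nonzero.

*Step 1: Approximate eigenfunctions.* Fix $\eta>0$. For $j\in\mathbb Z$ put $\lambda_j:=(1+\eta/2)^j$ and $f_j:=1_{[\lambda_j,\lambda_{j+1})}(A)f$. Then $f=\sum_jf_j$ in the norm $\|\cdot\|_1$. Let $J$ be a finite set of indices with $f_j\ne0$, and define for $j\in J$

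$$c_j:=\lambda_j^{1/2}\|f_j\|,\qquad\tilde v_j:=f_j/c_j,\qquad\tilde u_j:=\lambda_jA^{-1}\tilde v_j .$$

Functions with different indices have disjoint spectral supports. Hence $\langle A\tilde u_i,A\tilde u_j\rangle=\lambda_j\delta_{ij}$, and the functions $\tilde v_j-\tilde u_j$ are orthogonal for $\mathcal E_\mu$. Furthermore,

$$\mathcal E_\mu(\tilde v_j-\tilde u_j)\le\sup_{\lambda_j\le\lambda<\lambda_{j+1}}\frac{(\lambda-\lambda_j)^2}{\lambda\lambda_j}\le\frac{\eta^2}4.$$

By Theorem A.3, the $\tilde u_j$ can be approximated by functions $u_j\in C_c^\infty$ in the graph norm of $A^2$. The Gram–Schmidt procedure lets us arrange that $\langle Au_i,Au_j\rangle=\lambda_j\delta_{ij}$ exactly. It does not affect the convergence, because the limits already satisfy this relation.

Then $u_j\to\tilde u_j$ and $v_j:=Au_j/\lambda_j\to\tilde v_j$ in $\|\cdot\|_1$. So Lemma 4.4 applies to all sufficiently good approximations, with $K=K_J:=\sum_{j\in J}\psi(\lambda_j)\|f_j\|^2$.

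*Step 2: The limit.* By Lemmas 4.3 and 4.4,

$$\big(e^{-\pi\eta}K_J\big)^{1/2}-r_J\le\underline Q(f)^{1/2}\le\overline Q(f)^{1/2}\le\big(e^{\pi\eta}K_J\big)^{1/2}+r_J,$$

where $r_J:=C_0^{1/2}\|f-\sum_{j\in J}f_j\|_1$. On $[\lambda_j,\lambda_{j+1})$ we have $\psi(\lambda_j)\le\psi\le(1+\eta/2)\psi(\lambda_j)$. Let $J$ exhaust the indices with $f_j\neq0$, and then let $\eta\downarrow0$. This proves that the limit in (5) exists and is given by (7).

For $0<t<1$,

$$\min_{y\in\mathbb R}\Big(\frac{(1-y)^2}t+\frac{\lambda y^2}{1-t}\Big)=\frac\lambda{t\lambda+1-t}.$$

Lipschitz functions are dense in the form domain. By the spectral theorem, $Q^t_\mu(f)$ is therefore the integral of the right-hand side against the spectral measure of $f$. This is also true for $t\in\{0,1\}$, and Tonelli's theorem gives (5).

*Step 3: Uniqueness and converse.* Under $N(0,s)$, the function $\mathrm{id}$ is an eigenfunction of $A$ with eigenvalue $1/s$. For this choice (5) reduces to (6), which determines $m$.

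Conversely, the zero measure comes from $\mathcal T^0$. If $m$ has mass $M>0$, put

$$\mathcal R_\mu(f):=M^{-2}\int_{[0,1]}\mathcal R^t_\mu(Mf)\,m(dt).$$

The integrand is convex in $t\in(0,1)$, hence measurable, and it is bounded by (9). By Example 2.2 and (9), this is a rule with profile (6). ∎

*Proof of Corollary 2.5.* Let $f$ be centered, and put $r(\varepsilon):=\mathcal R_\mu(\varepsilon f)$ and $Q:=Q_\mu(f)$. The penalty is convex, and $\alpha_\mu(\mu)=0$ by Lemma 4.3. Slater's condition thus holds for $\delta>0$, and by Lagrange duality the supremum equals $\inf_{\varepsilon>0}(\delta+r(\varepsilon))/\varepsilon$.

Taking $\varepsilon$ proportional to $\sqrt\delta$ gives the upper bound. The lower bound is trivial if $Q=0$. Otherwise fix $0<Q'<Q$ and $\varepsilon_0>0$ with $r(\varepsilon)\ge Q'\varepsilon^2/2$ on $[0,\varepsilon_0]$. The quotient is at least $\sqrt{2\delta Q'}$ for $\varepsilon\le\varepsilon_0$. By convexity it is at least $Q'\varepsilon_0/2$ for $\varepsilon>\varepsilon_0$. ∎

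*Proof of Example 2.6.* The eigenfunctions of $A_\mu$ are the normalized Hermite polynomials, with eigenvalues $k/s$. By (7), $Q_\mu(f)=\sum_{k\ge1}p_k\,h(s/k)$, where $p_k$ is the squared coefficient of order $k-1$ of $f'=1_{(0,\infty)}$.

By Mehler's formula, $\sum_kp_kr^{k-1}$ is the probability that two standard normal variables with correlation $r$ are both positive. This probability is $\frac14+\frac1{2\pi}\arcsin r$, and expanding the arcsine gives the claim. ∎

*Proof of Corollary 2.7.* Clearly the second statement implies the first. For the converse take $\mu=N(0,1)$, a nonzero $f\in C_c^\infty(\mathbb R)$, and finitely supported $\nu_j$ with $W_2(\nu_j,\mu)\to0$.

Choose $g_j\in C_c^\infty$ which, near each atom $x$ of $\nu_j$, is constant and equal to $f(x)$. Let $\mu_j:=\nu_j*N(0,s_j)$, with $0<s_j\le1/j$ so small that

$$\operatorname{Var}_{\mu_j}(f-g_j)+\mathcal E_{\mu_j}(g_j)\le1/j.$$

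Then $\mu_j$ is regular, $W_2(\mu_j,\mu)\to0$, and $Q^t_{\mu_j}(f)\to0$ for $0<t<1$.

The choice $g=(1-t)f$ shows $Q^t\le tQ^1+(1-t)Q^0$. By dominated convergence,

$$Q_{\mu_j}(f)\to m(\{0\})\,\mathcal E_\mu(f)+m(\{1\})\operatorname{Var}_\mu(f).$$

As $Q^t_\mu(f)>0$ for all $t$, this limit equals $Q_\mu(f)$ only if $m((0,1))=0$. ∎

*Proof of Example 2.8.* The first two derivatives of $g:=l(\varepsilon f-r)$ are $O(\varepsilon)$, uniformly in $x$ and $r$. Taylor's formula gives $g^{[b]}=g+\frac b2|\nabla g|^2+O(\varepsilon^3)$. With $\tilde l(y):=l(y)-y$, the expression to be minimized is

$$\varepsilon\int f\,d\mu+\int\tilde l(\varepsilon f-r)\,d\mu+\frac{b\varepsilon^2}2\int l'(\varepsilon f-r)^2|\nabla f|^2d\mu+O(\varepsilon^3).$$

We have $\tilde l(y)\ge\kappa\min(y^2,|y|)$ for some $\kappa>0$. Comparison with $r=0$ therefore shows that only $r=O(\varepsilon)$ is relevant. For such $r$, the two middle terms equal $\frac a2\int(\varepsilon f-r)^2d\mu+\frac{b\varepsilon^2}2\mathcal E_\mu(f)+o(\varepsilon^2)$, uniformly. Minimizing over $r$ proves the claim. ∎

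### 4.2 Proofs for Section 3

We first extend (LIP) to random maps.

**Lemma 4.5.** *Let $\mu,\gamma$ be baselines. Let $T(x,\omega)$ be Lipschitz, and $q$-Lipschitz in $x$ for some $q<1$. For every Lipschitz function $f$,*

$$\mathcal R_\mu\Big(\int f(T(\cdot,\omega))\,\gamma(d\omega)\Big)\le\mathcal R_{T_\#(\mu\otimes\gamma)}(f).$$

*Proof.* Dilating $\gamma$ by a large factor $N$ and replacing $T$ by $T(x,\omega/N)$, we may assume that $T$ is 1-Lipschitz. Put $g:=f\circ T$ and $\bar g:=\int g(\cdot,\omega)\,\gamma(d\omega)$. By (LIP) it suffices to show $\mathcal R_\mu(\bar g)\le\mathcal R_{\mu\otimes\gamma}(g)$.

Let $g_n:=\frac1n\sum_ig(x,\omega_i)$. Convexity and (LIP) give $\mathcal R_{\mu\otimes\gamma^n}(g_n)\le\mathcal R_{\mu\otimes\gamma}(g)$. Let $(x_j)$ be a finite $1/R$-net of the ball of radius $R$. Then

$$\bar g\le g_n+2\operatorname{Lip}(g)\Big(\frac1R+(|x|-R)^+\Big)+\frac1{\sqrt n}\max_j\big|S_ng(x_j,\cdot)\big|,$$

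where $S_n$ is formed with respect to $\gamma$.

Apply (8), and split the value of the error term by (ADD). The maximum is tame uniformly in $n$, so its contribution vanishes as $n\to\infty$ by Lemma 4.2. The other contribution vanishes as $R\to\infty$ by continuity from above. Hence $\mathcal R_\mu(\theta\bar g)\le\theta\,\mathcal R_{\mu\otimes\gamma}(g)$. The left side is a finite convex function of $\theta\in\mathbb R$, so we may let $\theta\uparrow1$. ∎

*Proof of Theorem 3.1.* *Step 1: The upper bound.* Let $h(\infty)<b<\infty$ and $0<w<W_2^2(\mu,\nu)$. By Theorem A.1 it is enough to prove $\alpha_\mu(\nu)\ge w/(2b)$.

By Kantorovich duality [26, Chapter 5], there are bounded continuous functions $g_1,g_2$ and a number $r$ such that

$$g_2(y)-g_1(x)\le|x-y|^2,\qquad\int g_1\,d\mu<r<\int g_2\,d\nu-w.$$

Put $E_n:=\{x:\sum_ig_1(x_i)\le nr\}$, $\rho:=\sqrt{nw}$ and $G:=\operatorname{dist}(\cdot,E_n)\wedge\rho$. Hoeffding's inequality gives $\mu^n(G>0)\le e^{-\kappa n}$ for some $\kappa>0$. Since $\operatorname{dist}(y,E_n)^2\ge\sum_ig_2(y_i)-nr$, the law of large numbers gives $\int G\,d\nu^n=(1-o(1))\rho$.

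We now turn $G$ into an exactly normal variable. Fix $s>w/(2\kappa)$. Let $F$ be the distribution function of $G+\omega$ under $\mu^n\otimes N(0,s)$, let $F_0$ be the standard normal one, and put $\Theta:=\sqrt s\,F_0^{-1}\circ F$. Then $\Theta(G+\omega)$ has law $N(0,s)$.

The increasing function $\Theta$ is 1-Lipschitz, by an argument from Gaussian isoperimetry [1]. Indeed, $I:=F_0'\circ F_0^{-1}$ is concave, so Jensen's inequality gives

$$\sqrt s\,F'(y)=\int I\Big(F_0\Big(\frac{y-G}{\sqrt s}\Big)\Big)d\mu^n\le I(F(y)).$$

By the choice of $s$, for large $n$,

$$1-F(\rho)\le e^{-\kappa n}+1-F_0(\rho/\sqrt s)\le1-F_0(\rho/\sqrt s-1).$$

Hence $\Theta(\rho)\ge\rho-\sqrt s$, and so $\Theta(y)\ge(y\wedge\rho)-\sqrt s$ for all $y$. The average of $\Theta(G+\omega)$ over $\omega$ is therefore at least $G-2\sqrt s$.

Apply Lemma 4.5 to $T=q\,\Theta(G+\omega)$ and $f=a\,\mathrm{id}$, where $q\in(0,1)$ and $a>0$. It gives

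$$\mathcal R_{\mu^n}\big(aq(G-2\sqrt s)\big)\le\frac{a^2h(q^2s)}2\le\frac{a^2b}2.$$

By (PRO) and (4),

$$n\,\alpha_\mu(\nu)=\alpha_{\mu^n}(\nu^n)\ge aq\Big(\int G\,d\nu^n-2\sqrt s\Big)-\frac{a^2b}2.$$

Choose $a=q\rho/b$, divide by $n$, and let $n\to\infty$ and $q\uparrow1$.

*Step 2: The lower bound at a Dirac baseline.* Now let $b:=h(0)$. If $b=0$, the lower bound is contained in Lemma 4.3. So assume $b>0$.

The norm on $\mathbb R^n$ is 1-Lipschitz, whence $\mathcal R_{\delta_0^n}(a|\cdot|)\le a^2b/2$. By (PRO), every model $\nu$ on $\mathbb R$ satisfies $n\,\alpha_{\delta_0}(\nu)\ge(\int|y|\,d\nu^n)^2/(2b)$. The law of large numbers and Fatou's lemma give

$$\alpha_{\delta_0}(\nu)\ge\frac1{2b}\int y^2\,d\nu .$$

Let $\nu$ attain the maximum in Theorem A.1 for the position $c\,\mathrm{id}$. Then

$$\frac{c^2b}2=c\int y\,d\nu-\alpha_{\delta_0}(\nu)\le\int\Big(cy-\frac{y^2}{2b}\Big)d\nu.$$

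This forces $\nu=\delta_{cb}$ and $\alpha_{\delta_0}(\nu)=c^2b/2$. Since $c$ is arbitrary,

$$\mathcal R_{\delta_0}(g)\ge g(y)-\frac{y^2}{2b}\qquad\text{for all }g\in\operatorname{Lip}(\mathbb R)\text{ and }y\in\mathbb R.\tag{14}$$

*Step 3: The lower bound in general.* Let $\beta\colon\mathbb R^d\to\mathbb R^d$ be bounded and Lipschitz. Fix $r>\|\beta\|_{L^2(\mu)}$ and $q\in(0,1)$, and put $\rho:=r\sqrt n$. For $x\in(\mathbb R^d)^n$, let $\zeta(x)$ be the projection of $(\beta(x_i))_{i\le n}/\rho$ onto the closed unit ball. The map

$$T(y,x):=x+\big((qy)^+\wedge\rho\big)\,\zeta(x)$$

is Lipschitz, is $q$-Lipschitz in $y$, and sends $\delta_0\otimes\mu^n$ to $\mu^n$.

Put $F(x):=\sum_if(x_i)$. By (ADD), Lemma 4.5, and (14) with $y=\rho/q$,

$$n\,\mathcal R_\mu(f)\ge\int F\big(x+\rho\,\zeta(x)\big)\,\mu^n(dx)-\frac{nr^2}{2bq^2}.$$

The vector $\rho\,\zeta(x)$ is $(\beta(x_i))_i$ multiplied by a factor in $[0,1]$, and this factor equals one with probability tending to one. Divide by $n$, and let $n\to\infty$, $q\uparrow1$ and $r\downarrow\|\beta\|_{L^2(\mu)}$. We obtain

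$$\mathcal R_\mu(f)\ge\int\Big(f(x+\beta(x))-\frac{|\beta(x)|^2}{2b}\Big)\mu(dx).$$

By density this holds for all $\beta\in L^2(\mu;\mathbb R^d)$. A measurable pointwise maximizer is bounded, and it gives $\mathcal R_\mu(f)\ge\mathcal T^b_\mu(f)$. ∎

*Proof of Corollary 3.2.* Sufficiency is immediate from Theorem 3.1. Conversely, $\mathcal T^b$ has constant profile $b$ by Example 2.2. For $b>0$, Kantorovich duality identifies its penalty (4) as $W_2^2/(2b)$, which is additive on products. For $b=0$ the penalty is zero at $\mu$ and infinite elsewhere, so (PRO) holds as well. ∎

## A Appendix

The first result is the standard dual representation, whose short proof we recall.

**Theorem A.1.** *Every convex expectation on $\operatorname{Lip}(\mathbb R^d)$ satisfies $\mathcal R(f)=\max_\nu(\int f\,d\nu-\alpha(\nu))$, where $\alpha$ is given by (4) and $\nu$ ranges over the Borel probabilities with finite first moment.*

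*Proof.* By the Hahn–Banach theorem there are a linear functional $\ell$ and a number $c\ge0$ with $\ell\le\mathcal R+c$ and equality at $f$. The functional $\ell$ is positive and $\ell(1)=1$. If $f_n\downarrow0$, then $\ell(f_n)\le(\mathcal R(Nf_n)+c)/N$ for every $N>0$, so $\ell(f_n)\downarrow0$. The Daniell–Stone theorem represents $\ell$ by a probability $\nu$, and $\alpha(\nu)=c$. ∎

A function $h$ on $(0,\infty)$ is *operator monotone* if $h(\Sigma)\le h(\Sigma')$ for all positive definite Hermitian matrices $\Sigma\le\Sigma'$ of any size.

**Theorem A.2** (Löwner [21]; see [17] for this form, up to a change of variable). *A function $h\colon(0,\infty)\to[0,\infty)$ is operator monotone if and only if it has the form (6) for a finite measure $m$ on $[0,1]$. The measure is unique.*

**Theorem A.3** (Chernoff [9]). *Let $\mu$ have a strictly positive $C^\infty$ density $p$ on $\mathbb R^d$. Every power of $-\Delta-\nabla\log p\cdot\nabla$ is essentially self-adjoint on $C_c^\infty$ in $L^2(\mu)$. In particular, $A_\mu$ is self-adjoint and $C_c^\infty$ is a core for $A_\mu^2$.*

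Chernoff proves essential self-adjointness of all powers of a formally self-adjoint first order operator with bounded propagation speed on a complete manifold. Theorem A.3 is the case of $d+d^*$ acting on differential forms over $\mathbb R^d$, with the fibre metric multiplied by $p$. The square of this operator preserves degrees and equals $-\Delta-\nabla\log p\cdot\nabla$ on functions.

## References

[1] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 1996.

[2] D. Bartl, S. Drapeau, J. Obłój and J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proc. R. Soc. A* 477, 2021.

[3] D. Bartl, S. Drapeau and L. Tangpi. Computational aspects of robust optimized certainty equivalents and option pricing. *Math. Finance* 30, 2020. arXiv:1706.10186.

[4] A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. *Math. Finance* 17, 2007.

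[5] J. Blanchet, D. Kuhn, J. Li and B. Taşkesen. Unifying distributionally robust optimization via optimal transport theory. arXiv:2308.05414.

[6] J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44, 2019.

[7] R. Bonalli, B. Bonnet-Weill and L. Pfeiffer. A characterization of law-invariant and coherent risk measures through optimal transport. arXiv:2512.19157.

[8] N. N. Čencov. *Statistical Decision Rules and Optimal Inference.* American Mathematical Society, 1982.

[9] P. R. Chernoff. Essential self-adjointness of powers of generators of hyperbolic equations. *J. Funct. Anal.* 12, 1973.

[10] W. F. Donoghue. The interpolation of quadratic norms. *Acta Math.* 118, 1967.

[11] J. G. Dowty. Chentsov's theorem for exponential families. *Inf. Geom.* 1, 2018.

[12] T. Fadina, Y. Liu and R. Wang. A framework for measures of risk under uncertainty. *Finance Stoch.* 28, 2024.

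[13] S. Fuhrmann, M. Kupper and M. Nendel. An optimal transport foundation for a class of dynamically consistent risk measures. arXiv:2605.21759.

[14] R.Ao and A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* 48, 2023. (First author: R. Gao.)

[15] N. Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. *Ann. Probab.* 37, 2009.

[16] F. Hansen and G. K. Pedersen. Jensen's inequality for operators and Löwner's theorem. *Math. Ann.* 258, 1982.

[17] F. Kubo and T. Ando. Means of positive linear operators. *Math. Ann.* 246, 1980.

[18] M. Kupper, M. Nendel and A. Sgarabottolo. Risk measures based on weak optimal transport. arXiv:2312.05973.

[19] H. Lam. Robust sensitivity analysis for stochastic systems. *Math. Oper. Res.* 41, 2016.

[20] M. Liero, A. Mielke and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.* 211, 2018.

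[21] K. Löwner. Über monotone Matrixfunktionen. *Math. Z.* 38, 1934.

[22] P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. *Math. Program.* 171, 2018.

[23] X. Mu, L. Pomatto, P. Strack and O. Tamuz. Monotone additive statistics. *Econometrica* 92, 2024.

[24] D. Petz. Monotone metrics on matrix spaces. *Linear Algebra Appl.* 244, 1996.

[25] T. Strzalecki. Axiomatic foundations of multiplier preferences. *Econometrica* 79, 2011.

[26] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
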